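\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}

\begin{document}
\title{Anti-corruption campaigns can sustain corruption in a mean field game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether additional inspection can sustain corruption in the undiscounted three-state mean-field game of Kolokoltsov and Malafeyev. Announced campaigns are added to a constant effort that satisfies the classical deterrence condition. Without peer pressure, corruption dies out in every equilibrium. With peer pressure, in the limit of a large rate $\la$ of execution of decisions, there is a sharp threshold of order $\la\log\log\la/\log\la$ for its strength, with an explicit constant. Below the threshold all equilibria are honest under all campaigns. Above it, as long as the strength is at most a fixed fraction of $\la$, suitable periodic campaigns support a corrupted periodic equilibrium alongside the honest one.
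\end{abstract}

\section{Introduction}

According to Becker and Stigler \cite{BS}, an official is deterred from corruption when the illegal income is less than the detection rate times the penalty, which includes the value of the lost job. Enforcement is often concentrated in crackdowns or campaigns, and reasons for this are studied in \cite{EPT} and \cite{DG}. Several effects are known to complicate the picture. In \cite{An}, rewarding a strategic inspector increases crime. In \cite{NS}, the prospect of future illegal rents restrains present theft (the `golden goose' effect). In \cite{Kr}, a higher risk of infection can make rational agents fatalistic and less careful. The general possibility that two regimes with the same outcome give the opposite outcome when alternated is known as Parrondo's paradox \cite{HA}.

Kolokoltsov and Malafeyev \cite{KM} brought the analysis of corruption into the theory of mean-field games (MFG) of \cite{LL} and \cite{HMC}. Their agents optimize, but they are also pushed into corruption by corrupted peers and exposed by honest ones. For a constant effort of the principal, \cite{KM} finds all stationary solutions in pure strategies. Stationary equilibria of a simplified version, with mixed strategies allowed, are computed in \cite{Ne}. Paper \cite{KM2} treats a model with $2d$ states, mostly for fast execution of decisions, and constructs time-dependent solutions with constant controls. A mean-field inspection game with a strategic inspector is studied in \cite{KY}. The work closest to ours is \cite{NeSe}, where a version of the model of \cite{KM} with random audits serves as a numerical illustration of a theory of common shocks.

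Here we ask a question that does not seem to have been raised for this model. Suppose that a constant effort $b$ is enough to eradicate corruption. Can a principal whose effort is at least $b$ at every moment do worse?

Without peer pressure corruption still dies out. With peer pressure it need not, although the coefficient of peer pressure does not enter the stationary criterion for honesty to be optimal. For fast execution of decisions, and peer pressure too weak to spread corruption unaided, we find the sharp threshold at which campaigns become able to sustain a corrupted equilibrium. In the absence of social norms, and sufficiently far above the threshold, we also find the largest level of corruption that they can sustain. The mechanism is a form of fatalism, related to those of \cite{Kr} and \cite{NS}, but produced by the enforcement itself.

Sections 2 and 3 describe the model and state the theorems. Section 4 explains the mechanism and the limits of the results. The proofs occupy the last three sections.

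\section{The model and the objectives of analysis}

We use the model of \cite{KM} with a time-dependent effort $\beta(t)$. The fractions of honest, corrupted and reserved (dismissed) agents are $x_H,x_C,x_R$. A decision to switch between $H$ and $C$ is executed at rate $\la$, and reserved agents are recruited at rate $r$. Peer pressure moves an honest agent to $C$ at rate $q_{inf}x_C$. A corrupted agent is detected at rate
\[
a(t)=\beta(t)+q_{soc}x_H(t),
\]
where the second term represents social norms. If $u_H,u_C\in[0,1]$ are the shares of agents in $H$ and $C$ who wish to switch, then
\begin{equation}\label{kin}
\left\{\begin{aligned}
&\dot x_R=ax_C-rx_R,\\
&\dot x_H=rx_R-\la(u_Hx_H-u_Cx_C)-q_{inf}x_Hx_C,\\
&\dot x_C=-ax_C+\la(u_Hx_H-u_Cx_C)+q_{inf}x_Hx_C.
\end{aligned}\right.
\end{equation}
The incomes per unit time are $w_H,w_C,w_R$, and the fine is $f$. Writing $v^+=\max(v,0)$, the HJB equation of an agent is
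\begin{equation}\label{hjb}
\left\{\begin{aligned}
&\dot g(R)+w_R+r(g(H)-g(R))=0,\\
&\dot g(H)+w_H+\la(g(C)-g(H))^++q_{inf}x_C(g(C)-g(H))=0,\\
&\dot g(C)+w_C-af+\la(g(H)-g(C))^++a(g(R)-g(C))=0.
\end{aligned}\right.
\end{equation}
Throughout, $\la,r,b>0$, $f,q_{inf},q_{soc}\ge0$ and $w_C>w_H>w_R\ge0$.

A {\it schedule} is a measurable locally bounded function $\beta:[0,\infty)\to[b,\infty)$, known to the agents. A {\it solution} under this schedule is a triple $(x,g,u)$, with any initial distribution, such that:
\begin{itemize}
\item $x$ and $g$ are locally absolutely continuous and satisfy \eqref{kin}, \eqref{hjb} almost everywhere on $[0,\infty)$;
\item $u$ is measurable and optimal, that is, $(u_H,u_C)=(1,0)$ where $g(C)>g(H)$ and $(u_H,u_C)=(0,1)$ where $g(C)<g(H)$;
\item the differences $g(i)-g(j)$ are bounded in time.
\end{itemize}
On each interval $[0,T]$ such a triple solves the dynamic MFG consistency problem of \cite{KM} with terminal payoff $g_T$. By the last condition, $u$ also maximizes the long-run average payoff. The stationary solutions of \cite{KM} are a special case.

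We call a solution {\it honest} if $g(H)>g(C)$ for all $t\ge0$. If $q_{inf}\le\la$, then $\dot x_C\le-bx_C$ in an honest solution, so corruption dies out. In general we measure corruption by
\[
\langle x_C\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tx_C(t)\,dt .
\]
Our objective is to find when a baseline effort $b$ that excludes stationary corruption also excludes $\langle x_C\rangle>0$ under all schedules.

\section{Results}

Introduce the total penalty and the classical deterrent effort:
\[
P=f+\frac{w_H-w_R}{r},\qquad b_0=\frac{w_C-w_H}{P}.
\]
Let $x^*$ be the fixed point of \eqref{kin} with $\beta=b$, $u_H=1$, $u_C=0$. By Theorems 3.1 and 3.2 of \cite{KM}, the constant effort $b$ admits a stationary solution with corruption optimal if and only if $b_0\ge b+q_{soc}x_H^*$. Moreover, if $b_0<b$ and $q_{inf}\le\la$, then for every constant effort $\beta\ge b$ the only stationary solution is $x_H=1$, and it is stable.

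The first theorem gives two cases in which the stationary analysis is a reliable guide.

\begin{theorem}\label{th1}
(i) Let $q_{inf}=0$ and $b_0<b+q_{soc}x_H^*$. Then every solution under every schedule satisfies $\int_0^\infty x_C\,dt<\infty$ and $x_H(t)\to1$.

(ii) Let $\la\ge r$ and $b_0(r+q_{soc})<rb$. Then, for any $q_{inf}$, every solution under every constant schedule is honest.
\end{theorem}

The condition on $b_0$ in (i) is necessary, by the result of \cite{KM} just recalled.

For the main results we fix all coefficients except $\la$ and $q_{inf}=q_{inf}(\la)$, and assume that
\begin{equation}\label{regime}
b_0<b,\qquad \frac{q_{inf}}{\la}\to\ka\in[0,1),\qquad
\frac{q_{inf}\log\la}{\la\log\log\la}\to\theta\in[0,\infty]
\end{equation}
as $\la\to\infty$. Note that $\theta=\infty$ whenever $\ka>0$. The key parameter is the root $n_c\in(0,1)$ of
\begin{equation}\label{nc}
n_c\left(b+\tfrac12q_{soc}n_c\right)=b_0 .
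\end{equation}

\begin{theorem}\label{th2}
Assume \eqref{regime}.

(i) If $\theta n_c<1$, then for all large $\la$ every solution under every schedule is honest.

(ii) If $\theta n_c>1$, there is $c>0$ such that, for all large $\la$, some periodic schedule with the two values $b$ and $b+\la$ has a solution with periodic $x,u$ and $\langle x_C\rangle\ge c$. The optimal choice in this solution is strict, except at two moments per period. If $\theta=\infty$, one can arrange that both the fraction of time during which corruption is optimal and the ratio $\langle x_C\rangle/\langle x_H+x_C\rangle$ tend to $1$.
\end{theorem}

\begin{remark}
Let $q_{inf}=\ka\la$ with any $\ka\in(0,1)$, and fix any fine large enough that $b_0(r+q_{soc})<rb$. For large $\la$, each of the efforts $b$ and $b+\la$, if held constant, eradicates corruption in every solution. A suitable alternation of them admits a solution in which almost all serving officials are corrupted almost all the time.
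\end{remark}

\begin{remark}
If $q_{soc}=0$, then $n_c=b_0/b$. For $1<\theta<\infty$, the critical penalty for deterrence under all schedules is therefore $P=\theta(w_C-w_H)/b$, which is $\theta$ times the classical one.
\end{remark}

Let $Z(\la)$ be the supremum of $\langle x_C\rangle$ over all schedules and solutions, and put
\[
z_{\max}=\frac{rb_0}{b(r+b_0)}=\frac rb\,\frac{w_C-w_H}{w_C-w_R+rf}.
\]

\begin{theorem}\label{th3}
Assume \eqref{regime}. Then $\limsup_{\la\to\infty}Z(\la)\le z_{\max}$. If $q_{soc}=0$ and $\theta z_{\max}>1$, then $Z(\la)\to z_{\max}$.
\end{theorem}

As $b_0\uparrow b$, the level $z_{\max}$ tends to $r/(r+b)$, which is the limit of $x_C^*$ as $\la\to\infty$. Thus for $q_{soc}=0$ and $\theta=\infty$ the worst-case level of corruption has no jump at the classical deterrence threshold, and it decays only as $1/f$ for large fines.

\section{Discussion}

The following informal account may help in reading the proofs. Let $n=x_H+x_C$, and suppose that the agents start leaving corruption a time $\tau$ before a campaign. At that moment, being in $C$ rather than $H$ raises an agent's chance of being in $C$ during the campaign by an amount of order $e^{-\la\tau}$. This difference is what deters. The chance itself is of order $e^{-(\la-q_{inf}n)\tau}$, because peers pull agents back, and this is what determines the number of dismissals. So dismissals exceed deterrence by the factor $e^{q_{inf}n\tau}$. Punishment that cannot be avoided lowers the value of the job, and then the baseline effort $b$ no longer deters between campaigns.

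Even a perfect campaign is anticipated only by $\tau\approx\la^{-1}\log\la$. To maintain a steady flow of dismissals, the factor $e^{q_{inf}n\tau}$ must be at least of order $\la\tau$. This gives $\theta n>1$. Corruption can restart after a campaign only if $n<n_c$. The factor $1/2$ in \eqref{nc} appears because the first agent to relapse expects, on average, half of her colleagues still to be honest. The same factor underlies risk dominance in the perfect foresight dynamics of \cite{MM}.

Campaigns add a corrupted solution but do not destroy honesty: if $b_0<b$, then $x_H\equiv1$ is a solution under every schedule. Like a stationary solution, our periodic solution starts from its own initial distribution, and we do not study its stability. When the fine is large, most of its agents are in the reserved state.

The threshold is asymptotic, and the proofs give no realistic bound on how large $\la$ must be. The critical case $\theta n_c=1$, discounted payoffs, and the exact limit of $Z(\la)$ in the remaining cases above the threshold are left open.

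\section{Proof of Theorem \ref{th1}}

We begin with a reduction used in all the proofs. Write $p=q_{inf}$, $q=q_{soc}$, $y=x_H$, $z=x_C$ and $n=y+z$, so that $\dot n=r(1-n)-az$. Put
\[
F=\frac{f+g(H)-g(R)}{P},\qquad G=\frac{f+g(C)-g(R)}{P},\qquad D=G-F.
\]
Subtracting the equations in \eqref{hjb} gives
\begin{equation}\label{red}
\left\{\begin{aligned}
&\dot F=r(F-1)-(\la u_H+pz)D,\\
&\dot D=(\la+pz)D+aG-b_0=(\la+pz+a)D+aF-b_0 .
\end{aligned}\right.
\end{equation}
Conversely, a bounded solution of \eqref{kin}, \eqref{red} in which $u$ agrees with the sign of $D$ gives a solution of the game, $g(R)$ being found by integration.

Let $S=yF+zG=nF+zD$. Whenever $(u_H+u_C-1)D=0$, and in particular for optimal $u$, equations \eqref{kin} and \eqref{red} imply
\begin{equation}\label{id}
\frac{d}{dt}(zD)=(\la u_H+pz)nD+z(aF-b_0),\qquad \dot S=r(F-n)-b_0z.
\end{equation}
All differential relations are understood almost everywhere. When differentiating maxima and minima, we use that two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide.

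\medskip
(i) Let $p=0$. We first show that, for any controls and any schedule,
\begin{equation}\label{diss}
\inf_{T>0}\int_0^Tz(y-y^*)\,dt>-\infty .
\end{equation}
To do so we construct a storage function in the sense of \cite{Wi}. Put $a^*=b+qy^*$, $\eta=y-y^*$ and $m(z)=\la-qz$. We have $\la y^*=a^*z^*=r(1-y^*-z^*)$. Hence $m(z^*)=bz^*/y^*>0$ and
\[
\dot z\le m(z)y-bz=m(z)\eta-a^*(z-z^*),\qquad -\dot y\le(r+\la)\eta+r(z-z^*).
\]
If $z\ge z_2=\la/(q+b/2)$, then $\dot z\le-bz/2$. So after a finite time $z\le z_2$, and $m(z)\ge m(z_2)>0$. We consider only such times. On the interval where $m>0$ define
\[
\psi(z)=\frac{(z-z_1)^+}{m(z)},\qquad z_1=(r+\la)h,\qquad h=\frac{a^*z^*}{rm(z^*)+a^*(r+\la)} .
\]
This function is nonnegative and nondecreasing, and $a^*\psi(z^*)=rh$. Therefore the bounded function $V=\int_0^z\psi-h\eta$ satisfies
\[
\dot V\le\max(z,z_1)\,\eta-a^*(\psi(z)-\psi(z^*))(z-z^*)\le\max(z,z_1)\,\eta .
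\]
If $V>0$, then $z\ge z_1$ or $\eta<0$, and in both cases $\dot V\le z\eta$. If $V\le0$, then $\eta\ge0$. Thus $\frac{d}{dt}V^+\le z\eta$, which proves \eqref{diss}.

Now consider a solution. Since $\dot F\le r(F-1)$ and $F$ is bounded, $F\ge1$. By \eqref{id},
\[
\frac{d}{dt}(S-n)=r(F-1)+(a-b_0)z\ge(a-b_0)z\ge(a^*-b_0)z+qz\eta .
\]
As $S-n$ is bounded and $a^*>b_0$, \eqref{diss} gives $\int_0^\infty z\,dt<\infty$, and then also $\int_0^\infty az\,dt<\infty$. The first bound and $\dot z\le\la$ imply $z\to0$. The second and $\dot x_R=az-rx_R$ imply $x_R\to0$.

\medskip
(ii) We first show that, if $\la\ge r$, every solution under every schedule satisfies
\begin{equation}\label{apriori}
0\le F,G\le K_0=\max\left(1,\frac{r+b_0}{b}\right),\qquad D\le\frac{b_0}{\la}.
\end{equation}
By \eqref{red},
\begin{equation}\label{cases}
\begin{aligned}
&\dot F\le r(F-1),&&\dot G=rF+aG-r-b_0&&\text{where }D\ge0,\\
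&\dot F\ge r(F-1),&&\dot G\le(r+a)G-r-b_0&&\text{where }D\le0 .
\end{aligned}
\end{equation}
If $\min(F,G)$ were negative at some time, it would decrease at rate at least $r$ from then on, contradicting boundedness. So $F,G\ge0$. It follows from \eqref{cases} that $\max(F,G)-K_0$ would grow exponentially if it were ever positive. The same holds for $D-b_0/\la$, because $\dot D\ge(\la+pz)D-b_0$. This proves \eqref{apriori}.

Let $\beta\ge b$ be constant and $m_0=(r+b_0)/(r+\beta+q)<1$. By \eqref{cases}, $m_0-\min(F,G)$ would grow exponentially if it were ever positive. Hence $G\ge m_0$ and
\[
\dot D\ge(\la+pz)D+\beta m_0-b_0 .
\]
The assumption $b_0(r+q)<rb$ gives $\beta m_0>b_0$. So $D$ would be unbounded if it were ever nonnegative.

\section{Proof of Theorem \ref{th2}}

Throughout, $\la$ is large and $L=\log\la$.

\medskip
(i) In this part all terms $o(1)$ are uniform in the schedule, the solution and time. Step 1 uses only \eqref{regime}.

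{\it Step 1. Spells of honesty.} A {\it spell} is a maximal interval $I=(t_1,t_2)$, $t_2\le\infty$, on which $D<0$, with $D(t_1)=0$. The inequality $D\ge0$ cannot hold on a half-line. Indeed, there $\dot F\le r(F-1)$ would force $G\ge F\ge1$, whence $\dot D\ge b-b_0>0$. So a solution that is not honest has a spell. Fix such a solution, and let $t_0$ be the starting point of one of its spells. We consider only times $t\ge t_0$. Outside the spells $D\ge0$.

Put $\phi=b_0/b<1$ and $M=z\max(-D,0)$. Then
\begin{equation}\label{Fdot}
\dot F\le r(F-1)+pM,
\end{equation}
with equality on spells. At the start of each spell $F(t_1)\le\phi$. Otherwise $aF-b_0>0$ near $t_1$, and \eqref{red} would give $D>0$ just after $t_1$.

On a spell $\dot z\le-(\la-pn)z$. Also $M(t_1)=0$, and $\dot M\le pnM+b_0z$ by \eqref{id} and \eqref{apriori}. Hence, for $t=t_1+\si\in I$,
\begin{equation}\label{zM}
z(t)\le\exp\Big(-\la\si+p\int_{t_1}^tn\Big),\qquad
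M(t)\le\frac{b_0}{\la}\exp\Big(p\int_{t_1}^tn\Big).
\end{equation}
Use the second bound for $\si\le L/\la$, and $M\le K_0z$ for $\si\ge L/\la$. Since $n\le1$, we get
\begin{equation}\label{small}
\sup_IM+p\int_IM+\int_Iz\le\omega,\qquad \omega=O(\la^{p/\la-1})=o(1).
\end{equation}
By \eqref{Fdot}, on a spell $F(t)-1\le(\phi+\omega-1)e^{r\si}$. So $F\le\phi+\omega<1$ on spells, and every spell is finite because $F\ge0$. Outside the spells $\dot F\le r(F-1)$, so $F$ cannot cross the level $\phi+\omega$ upwards there either. Thus
\begin{equation}\label{Fbound}
F(t)\le\phi+\omega\qquad(t\ge t_0).
\end{equation}
In particular $\dot F\le-c_0+pM$, where $c_0=r(1-\phi)/2$.

{\it Step 2. Weak spells.} From now on $\theta n_c<1$, so that $p/\la\to0$. Fix $n_c<\nu<\nu'<1$ with $\theta\nu'<1$. Call a spell {\it weak} if $p|I|\le1$ or $n(t_1)\le\nu'$, and {\it strong} otherwise. We claim that
\begin{equation}\label{weak}
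p\int_IM=o(1)|I|\qquad\text{for weak spells.}
\end{equation}
If $p|I|\le1$, then $pM\le eb_0p/\la=o(1)$ by \eqref{zM}. Suppose $n(t_1)\le\nu'$. Since $\dot n\le r$, for $\si\le L/\la$ we have $\exp(p\int_{t_1}^tn)\le2e^{p\nu'\si}$. Moreover,
\[
e^{p\nu'L/\la}=L^{\theta\nu'+o(1)}=o(L).
\]
With $\ell=\min(|I|,L/\la)$, convexity of the exponential gives
\[
p\int_{t_1}^{t_1+\ell}M\le\frac{2b_0}{\la\nu'}\big(e^{p\nu'\ell}-1\big)
\le\frac{2b_0}{\nu'}\,\frac{e^{p\nu'L/\la}}{L}\,\ell=o(1)|I| .
\]
If $|I|>L/\la$, then $z(t_1+L/\la)=o(L/\la)$ by \eqref{zM}. Afterwards $z$ decays at rate at least $\la-p$, so the rest of the spell contributes $o(L/\la)$. This proves \eqref{weak}.

{\it Step 3. Eventually $F\le n_c+o(1)$.} We first show that
\begin{equation}\label{half}
F(t)\left(b+\tfrac12qy(t)\right)\le b_0+o(1)\qquad\text{whenever }D(t)\ge0.
\end{equation}
Put $a_0=b+qy\le a$ and $\Lambda=\la+p+b+q$. As $G\ge0$, we have $\dot D\ge(\la+pz+a_0)D+a_0F-b_0$. Since $D$ is bounded,
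\[
D(t)\le\int_0^\infty E(\si)\,(b_0-a_0F)(t+\si)\,d\si,\qquad e^{-\Lambda\si}\le E(\si)\le e^{-\la\si},
\]
where $E(\si)=\exp(-\int_t^{t+\si}(\la+pz+a_0))$. By \eqref{kin}, $y(t+\si)\ge y(t)e^{-\Lambda\si}$. By \eqref{red} and \eqref{apriori}, $\dot F\ge-r-2b_0$. Consequently
\[
D(t)\le\frac{b_0}{\la}-F(t)\left(\frac b\Lambda+\frac{qy(t)}{2\Lambda}\right)+O(\la^{-2}),
\]
and \eqref{half} follows from $\Lambda/\la\to1$.

Let $I$ be a strong spell. On $[t_1,t_2]$ put $U=S-\nu'F=(n-\nu')F-M$. At the last moment of $[t_1,t_2]$ with $n\ge\nu'$ we have $U\ge-\omega$. After that moment,
\[
\dot U=r(1-\nu')F+r(\nu'-n)-b_0z-\nu'pM\ge-b_0z-pM .
\]
By \eqref{small}, $nF\ge\nu'F-o(1)$ at $t_2$. Also $z(t_2)\le e^{-(\la-p)/p}=o(1)$, because $|I|>1/p$. So $yF\ge\nu'F-o(1)$ at $t_2$, and \eqref{half} and \eqref{nc} give
\[
F(t_2)\le\frac{b_0}{b+q\nu'/2}+o(1)\le n_c+o(1).
\]

By \eqref{weak}, $F$ decreases at mean rate at least $c_0/2$ across each weak spell, and it does so outside the spells as well. Since $F\ge0$, a strong spell must occur. Let $\bar t$ be its endpoint. Strong spells are longer than $1/p$, so for $t\ge\bar t$ there is a last one completed by time $t$. Between its endpoint and $t$, the only spells are complete weak ones and at most one incomplete one. Hence
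\begin{equation}\label{Fnc}
F(t)\le n_c+o(1)\qquad(t\ge\bar t).
\end{equation}

{\it Step 4. The contradiction.} Let $\ep=(\nu-n_c)/3$, and for $t\ge\bar t$ put
\[
\Phi=\max(\Phi_1,\Phi_2)\ge0,\qquad \Phi_1=S+\ep n,\qquad \Phi_2=\nu(F+\ep).
\]
We have $\Phi_1-\Phi_2=(n-\nu)(F+\ep)+zD$, and $zD=o(1)$ by \eqref{apriori} and \eqref{small}. Where $\Phi_1>\Phi_2$, it follows that $n\ge\nu-o(1)$, so \eqref{id} and \eqref{Fnc} give
\[
\dot\Phi\le r(F-n)+\ep r-\ep az\le-r\ep-\ep az .
\]
Where $\Phi_1\le\Phi_2$, we have $n\le\nu+o(1)$ and $\dot\Phi\le-\nu c_0+pM$.

Put $c_1=\min(r\ep,\nu c_0)$. Outside the spells $\dot\Phi\le-c_1$. Across a weak spell $\Phi$ decreases by at least $c_1|I|/2$, by \eqref{weak}. A strong spell starts with $n>\nu'$ and $\Phi_1>\Phi_2$. If $\Phi_1>\Phi_2$ throughout, $\Phi$ decreases by at least $c_1|I|$. Otherwise, by the first moment when $\Phi_1=\Phi_2$, the variable $n$ has fallen by at least $(\nu'-\nu)/2$. Up to that moment, therefore,
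\[
\ep\int az\,dt\ge\ep(\nu'-\nu)/2>\omega\ge p\int_IM,
\]
and again $\Phi$ decreases by at least $c_1|I|$ across the spell. All spells being finite, $\Phi$ is unbounded below. This contradiction shows that every solution is honest.

\medskip
(ii) We prove a more precise statement.

\begin{prop}\label{constr}
Assume \eqref{regime}. Let $n_*\in(0,1)$ and $s\in(0,1]$, with $s=1$ if $\ka>0$. Put $F_*=(1+sb_0/r)n_*$ and suppose that
\begin{equation}\label{cond}
\theta n_*>1,\qquad F_*\left(b+\tfrac12(1+\ka)qn_*\right)<b_0 .
\end{equation}
Then for every $\ep>0$ and all large $\la$ there are a periodic schedule with values $b,b+\la$, a number $n_0$ with $|n_0-n_*|\le\ep$, and a solution with periodic $x,u,F,D$, such that $n(t)=n_0+o(1)$ and $\langle z\rangle=sn_0+o(1)$. The function $D$ has two zeros per period and is positive for a fraction $s+o(1)$ of the time.
\end{prop}

This implies (ii). If $\theta=\infty$, take $s=1$ and $n_*$ small. If $\theta<\infty$, then $\ka=0$, and we take $n_*\in(1/\theta,n_c)$ and $s$ small.

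The proof uses the Poincar\'e--Miranda theorem (see \cite{Ku}): a continuous map from a box in $\mathbf R^k$ to $\mathbf R^k$ has a zero if, for each $i$, its $i$th component is positive on one of the two faces orthogonal to the $i$th axis and negative on the other.

{\it Step 1. The period.} We choose the length $\tau$ of the honest phase, and set
\[
T=\la^{-1}e^{pn_*\tau},\qquad t_*=T-\tau .
\]
Fix $\alpha\in(0,1)$ with $\alpha\theta n_*>1$. For $\tau=\alpha L/\la$ we have $p\tau\to\infty$ and $T/\tau\to\infty$. If $s=1$, we take this $\tau$. If $s<1$, then $\ka=0$, and for $\tau=1/p$ we have $T/\tau=e^{n_*}p/\la\to0$. So we can choose $\tau\in(1/p,\alpha L/\la)$ with $T/\tau=1/(1-s)$, and then $e^{pn_*\tau}\ge\la\tau\ge\la/p\to\infty$. In both cases
\begin{equation}\label{scales}
p\tau\to\infty,\qquad T\le e^{\la\tau}/\la\le\la^{\alpha-1},\qquad \la T\to\infty,\qquad t_*/T\to s .
\end{equation}

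{\it Step 2. Five parameters.} Prescribe $(u_H,u_C)=(1,0)$ on $(0,t_*)$ and $(0,1)$ on $(t_*,T)$. Let $\beta=b+\la$ on $[0,h_0]\cup[T-h_1,T]$ and $\beta=b$ elsewhere, where
\[
h_0=\xi\la^{-2},\qquad h_1=\zeta e^{\la\tau}\la^{-2}.
\]
Solve \eqref{kin} with $n(0)=n_0$, $z(0)=z_0$. Then solve the linear system \eqref{red} on $[0,T]$ with $F(t_*)=F_0$, $D(t_*)=0$. The result depends continuously on the five parameters, which range over the box
\[
\xi\in[0,K],\quad \zeta\in[1/K,K],\quad z_0\in[0,n_*/2],\quad
|n_0-n_*|\le\frac{r\ep}{2(r+b_0)},\quad |F_0-F_*|\le\ep .
\]
The constant $K$ is fixed in Step 5. All terms $o(1)$ and $O(\cdot)$ below are uniform on the box for fixed $K$. Note that $\la h_0,\la h_1\to0$.

Since $F_*<b_0/b<1$,
\[
bsn_*<\frac{sb_0}{1+sb_0/r}<r(1-n_*).
\]
Decreasing $\ep$, we may therefore assume that, for some $\gamma>0$, on the whole box $n_*/2<n_0<1$, $F_*/2<F_0<1$ and
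\begin{equation}\label{margin}
b_0-F_0\left(b+\tfrac12(1+\ka)qn_0\right)\ge2\gamma,\qquad r(1-n_0)-bsn_0\ge\gamma .
\end{equation}

{\it Step 3. Estimates for $x$ and $F$.} As $T\to0$ and $\int_0^Ta=o(1)$, we have $n=n_0+o(1)$ on $[0,T]$. On $[0,t_*]$ we have $\dot y\le r-\la y$, so
\begin{equation}\label{yC}
y(t)\le n_0e^{-\la t}+r/\la,\qquad z(t_*)=n_0+o(1).
\end{equation}
For $t=t_*+\si\ge t_*$ we have $\dot z=-(\la+a-py)z$, so
\begin{equation}\label{yH}
z(t)\le e^{-(\la-p)\si},\qquad y(t)\le n_0(1-e^{-\la\si})+o(1),\qquad p\int_{t_*}^Tz\le\frac{p}{\la-p}.
\end{equation}
Substituting $y=n-z$ in the equation for $z$ and using $p\tau\to\infty$, we find
\begin{equation}\label{zend}
z(t)=\exp\big(-\la\tau+p\tau(n_0+o(1))\big),\qquad t\in[T-h_1,T].
\end{equation}
It also follows from \eqref{scales}, \eqref{yC} and \eqref{yH} that
\begin{equation}\label{means}
\frac1T\int_0^Tz\,dt=sn_0+o(1),\qquad \frac1T\int_0^Tyz\,dt=o(1).
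\end{equation}

By variation of constants, for all $t\in[0,T]$,
\begin{equation}\label{Dformula}
D(t)=\int_t^{t_*}W(t,v)\,(b_0-aF)(v)\,dv,\qquad W(t,v)=\exp\Big(-\int_t^v(\la+pz+a)\Big).
\end{equation}
Consider the maximal interval around $t_*$ on which $|F|\le2$. There \eqref{Dformula} gives $D=O(1/\la)$ for $t\le t_*$, and, with \eqref{yH}, $D=O(e^{\la\si}/\la)$ for $t=t_*+\si$. The two intervals of high effort respect these bounds: they contribute $O(\la h_0)$ for $t\le h_0$ and $O(\la h_1)$ for $t\ge T-h_1$. Hence $\dot F=O(1)$ before $t_*$, and $\dot F=O(1)+O(pe^{p\si}/\la)$ after it. So $F-F_0=O(T+e^{p\tau}/\la)=o(1)$. The maximal interval is therefore $[0,T]$, and $F=F_0+o(1)$ on it.

{\it Step 4. The sign of $D$.} On $[h_0,T-h_1]$ we have $a=b+qy$. We estimate the mean of $y$ between $t$ and $t_*$ with the weight $W(t,\cdot)$.

Let $h_0\le t<t_*$. If $t\ge t_*/2$, this mean is $o(1)$ by \eqref{yC}. If $t\le t_*/2$, use $e^{-\Lambda(v-t)}\le W(t,v)\le e^{-\la(v-t)}$, where again $\Lambda=\la+p+b+q$. By \eqref{yC} and $\la t_*\to\infty$, the mean is at most
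\[
n_0\frac{\Lambda}{2\la}+o(1)=\tfrac12(1+\ka)n_0+o(1).
\]
In both cases \eqref{margin} and \eqref{Dformula} give $0<D(t)\le b_0/\la$.

Let $t_*<t\le T-h_1$. As a function of $\si=v-t_*\in[0,\infty)$, the weight, extended by zero for $v>t$, is $e^{-\la\si}$ times a nonincreasing function. By Chebyshev's integral inequality, the weighted mean of the increasing function $1-e^{-\la\si}$ is at most its mean under the density $\la e^{-\la\si}$, which is $1/2$. By \eqref{yH} and \eqref{margin}, the weighted mean of $b_0-aF$ lies in $[\gamma,b_0]$. So $D(t)<0$. Using the last bound in \eqref{yH} to estimate $W$, we also obtain
\begin{equation}\label{Dend}
\gamma/2\le-\la e^{-\la\tau}D(T-h_1)\le C_1=2b_0e^{\ka/(1-\ka)} .
\end{equation}

Finally, on the two intervals of high effort $D=o(1)$ and $a=\la+O(1)$. There \eqref{red} gives
\begin{equation}\label{pulse}
\dot D=\la(F_0+o(1))>0 .
\end{equation}

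{\it Step 5. Closing the orbit.} Choose $K>1$ with $KF_*/4>C_1$ and $1/K<\gamma/4$. We pair each parameter with a function that has opposite signs on the two corresponding faces.

\begin{itemize}
\item By \eqref{pulse}, $\la D(0)=\la D(h_0)-\xi(F_0+o(1))$. This is positive for $\xi=0$ and negative for $\xi=K$.

\item Likewise $\la e^{-\la\tau}D(T)=\la e^{-\la\tau}D(T-h_1)+\zeta(F_0+o(1))$. By \eqref{Dend}, this is negative for $\zeta=1/K$ and positive for $\zeta=K$.

\item Since $0<z(T)=o(1)$, the difference $z(T)-z_0$ is positive for $z_0=0$ and negative for $z_0=n_*/2$.

\item We have $\la h_0=o(T)$. So the equation for $n$, with \eqref{zend}, \eqref{means} and the definition of $T$, gives
\[
\frac{n(T)-n_0}{T}=r(1-n_0)-bsn_0+o(1)-\zeta\exp\big(p\tau(n_0-n_*+o(1))\big).
\]
By \eqref{margin} and $p\tau\to\infty$, this is positive for the smallest $n_0$ and negative for the largest.

\item By \eqref{id} and \eqref{means},
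\[
\frac{S(T)-S(0)}{T}=r(F_0-F_*)-(r+sb_0)(n_0-n_*)+o(1).
\]
For $|F_0-F_*|=\ep$ this has the sign of $F_0-F_*$.
\end{itemize}

By the Poincar\'e--Miranda theorem the five functions have a common zero. At this zero $x(T)=x(0)$ and $D(0)=D(T)=0$. Since $S=nF$ when $D=0$, also $F(T)=F(0)$. By Step 4, including \eqref{pulse}, $D>0$ on $(0,t_*)$ and $D<0$ on $(t_*,T)$. So the prescribed control is optimal, and the periodic extension is a solution. Its remaining properties follow from \eqref{scales} and Step 3. This proves the proposition and the theorem.

\section{Proof of Theorem \ref{th3}}

For large $\la$ an honest solution has $\langle z\rangle=0$. Any other solution satisfies \eqref{Fbound}, which was proved under \eqref{regime} alone. By \eqref{id} and $n\ge z$,
\[
\dot S\le r(\phi+\omega)-(r+b_0)z\qquad(t\ge t_0).
\]
Since $S$ is bounded, $\langle z\rangle\le r(\phi+\omega)/(r+b_0)=z_{\max}+o(1)$, uniformly over schedules and solutions.

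If $q=0$ and $\theta z_{\max}>1$, then \eqref{cond} holds with $s=1$ for every $n_*\in(1/\theta,z_{\max})$. Proposition \ref{constr}, with $\ep$ arbitrarily small, gives $\liminf Z(\la)\ge n_*$. Letting $n_*\uparrow z_{\max}$ completes the proof.

\end{document}
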